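# A direct proof of exact penalization for pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the distributed control of a monotone semilinear elliptic equation in dimension two or three, with pointwise bounds on the control and the state. Casas (2009) showed that the problem is strongly stable in an $L^\infty$ neighborhood of any feasible control satisfying the first order conditions in qualified form, a Legendre condition, and positivity of the second variation on the critical cone. We give a short direct proof under the same assumptions. It consists of one application of the Weierstrass theorem and two lower bounds for a Taylor expansion. The same argument gives quadratic growth of the penalized cost for every penalty parameter larger than the norm of the multiplier. If the integrand is strongly convex in the control, the conclusions hold in an $L^2$ neighborhood.

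**Keywords:** optimal control, semilinear elliptic equations, state constraints, exact penalization, calmness, second order sufficient conditions.

## 1. Introduction

We study an elliptic control problem whose state must satisfy $|y|\le\delta$ on a compact set. The problem is called strongly stable, or calm, if relaxing this bound lowers the optimal value at most linearly. For this notion and its equivalence with exact penalization we refer to Clarke (1976) and Burke (1991), and for its use in elliptic control to Bonnans and Casas (1995). In finite dimensions, Han and Mangasarian (1979) proved that second order sufficient conditions make the penalty locally exact once its parameter exceeds the dual norm of the multiplier. The Banach space theory is presented in Bonnans and Shapiro (2000).

Casas (2009, Theorem 4) proved that the first and second order conditions imply strong stability of the control problem, using the sufficient conditions of Casas, De los Reyes and Tröltzsch (2008). His proof is by contradiction. It selects controls from a sequence of relaxed problems and takes a weak limit of their normalized increments. Three further steps show that the limit is critical, that it vanishes, and that it cannot vanish. Short abstract versions of this scheme, aimed at quadratic growth, are given by Christof and Wachsmuth (2018, Theorem 4.4); see also Wachsmuth and Walter (2024, Section 4) for nonsmooth functionals. They leave the last step as a non-degeneracy hypothesis to be verified. As stated, they also require a weakly lower semicontinuous Hessian, which the present assumptions do not guarantee.

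Our proof replaces the three steps by one observation. We define a first order functional $P_1$ and a second order functional $P_2$ on the whole unit ball of admissible directions. The second contains the extra term $\omega(1-\|v\|_{L^2}^2)$, where $\omega$ is the Legendre constant. This term vanishes on the unit sphere, makes $P_2$ positive at the origin, and preserves its weak lower semicontinuity. Hence $\max\{P_1,P_2\}$ has a positive minimum, and Taylor's formula gives quadratic growth of the penalized cost. Strong stability, exact penalization and the sufficiency theorem of Casas, De los Reyes and Tröltzsch for this problem are all read off from that one inequality. No sequence of controls or of relaxed problems occurs, and no limit is taken in a nonlinear equation. From elliptic theory we use only solvability of the state equation and the classical linear estimates.

Several ingredients are borrowed. Separating the directions of first order growth from those of second order growth is a classical device; see Maurer and Zowe (1979) and Casas and Mateos (2020), where a uniform lower bound on an enlarged cone is assumed. The use of the first order term to absorb the negative part of $\partial^2L/\partial u^2$ is taken from Casas (2009). The extra term in $P_2$ can be regarded as a quantitative version of the defining property of the Legendre forms of Hestenes (1951).

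Section 2 states the problem and the assumptions. Section 3 recalls strong stability and the optimality system. The main theorem is proved in Section 4. Section 5, which that proof does not need, treats $L^2$ neighborhoods for integrands that are strongly convex in the control.

## 2. The control problem

The setting is that of Casas (2009). The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is open and bounded, and its boundary $\Gamma$ is Lipschitz. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The state equation is

$$
Ay+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.1}
$$

where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic and $a_{ij}\in L^\infty(\Omega)$.

**(A1)** The Carathéodory function $a_0$ is $C^2$ and nondecreasing in $y$, and $a_0(\cdot,0)\in L^p(\Omega)$ for some $p>n/2$. On bounded sets of $y$, uniformly for a.e. $x$, its first two derivatives in $y$ are bounded and the second is Lipschitz in $y$.

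Under (A1), each $u\in L^\infty(\Omega)$ has a unique state $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$. The control problem is

$$
(\mathrm P_\delta)\qquad \min\ J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad u\in\mathcal U_{\alpha,\beta},\quad \|y_u\|_{C(K)}\le\delta,
$$

where $\mathcal U_{\alpha,\beta}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$.

**(A2)** The bounds $\alpha\le\beta$ belong to $L^\infty(\Omega)$, the set $K\subset\bar\Omega$ is nonempty and compact, and $\delta\ge0$.

**(A3)** The Carathéodory function $L$ is $C^2$ in $(y,u)$, and $L(\cdot,0,0)\in L^1(\Omega)$. On each bounded set of $(y,u)$, the derivative $\partial L/\partial u$ is dominated by a function in $L^2(\Omega)$ and $\partial L/\partial y$ by a function in $L^1(\Omega)$. On such sets the Hessian in $(y,u)$ is bounded and Lipschitz in $(y,u)$, uniformly for a.e. $x$.

We use the following linear result; see Stampacchia (1965) or Gilbarg and Trudinger (1983, Theorems 8.16 and 8.29). Let $q>n/2$, $f\in L^q(\Omega)$ and $0\le c\in L^\infty(\Omega)$. Then $Az+cz=f$ has a unique solution $z\in H_0^1(\Omega)$, and

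$$
\|z\|_\infty\le C_q\|f\|_q, \tag{2.2}
$$

with $C_q$ independent of $c$. For fixed $c$, the map $f\mapsto z$ is bounded into a space of Hölder continuous functions on $\bar\Omega$, hence compact into $C(\bar\Omega)$. Since $n\le3$, we may take $q=2$.

## 3. Strong stability and the optimality system

From now on $\bar u$ is a feasible control of $(\mathrm P_\delta)$, with state $\bar y$. We denote by $(\mathrm P_\delta^{r,q})$ the problem $(\mathrm P_\delta)$ with the additional constraint $\|u-\bar u\|_q\le r$.

**Definition 1.** *The problem $(\mathrm P_\delta^{r,q})$ is strongly stable if, for some $C_\delta>0$ and $\varepsilon_\delta>0$,*

$$
\inf(\mathrm P_\delta^{r,q})-\inf(\mathrm P_{\delta'}^{r,q})\le C_\delta(\delta'-\delta)\qquad\forall\,\delta'\in[\delta,\delta+\varepsilon_\delta]. \tag{3.1}
$$

For $\rho>0$ the penalized cost is

$$
J_\rho(u)=J(u)+\rho\,(\|y_u\|_{C(K)}-\delta)^+ .
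$$

**Remark 1.** Suppose that $J_\rho(u)\ge J(\bar u)$ for all $u\in\mathcal U_{\alpha,\beta}$ with $\|u-\bar u\|_q\le r$. If $\delta'\ge\delta$ and $u$ is feasible for $(\mathrm P_{\delta'}^{r,q})$, then

$$
\inf(\mathrm P_\delta^{r,q})\le J(\bar u)\le J_\rho(u)\le J(u)+\rho(\delta'-\delta).
$$

Thus (3.1) holds with $C_\delta=\rho$ and every $\varepsilon_\delta>0$.

Subscripts will denote partial derivatives, and a bar will denote evaluation along $(\bar y,\bar u)$. For instance, $\bar a_y=(\partial a_0/\partial y)(\cdot,\bar y)$ and $\bar L_{uu}=(\partial^2L/\partial u^2)(\cdot,\bar y,\bar u)$. For $v\in L^2(\Omega)$, let $z_v\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $Az_v+\bar a_yz_v=v$. For a measure $\mu\in M(K)=C(K)^*$, we write $\langle\mu,z\rangle=\int_Kz\,d\mu$, and $\|\mu\|$ is its total variation norm.

The *first order conditions* require $\bar\mu\in M(K)$ and $\bar\varphi$, belonging to $W_0^{1,s}(\Omega)$ for all $1\le s<n/(n-1)$, such that

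$$
\int_\Omega\bar\varphi\,v\,dx=\int_\Omega\bar L_yz_v\,dx+\langle\bar\mu,z_v\rangle\qquad\forall\,v\in L^2(\Omega), \tag{3.2}
$$

$$
\langle\bar\mu,z-\bar y\rangle\le0\qquad\forall\,z\in C(K)\text{ with }\|z\|_{C(K)}\le\delta, \tag{3.3}
$$

$$
\int_\Omega\bar d\,(u-\bar u)\,dx\ge0\qquad\forall\,u\in\mathcal U_{\alpha,\beta},\qquad\text{where }\bar d=\bar\varphi+\bar L_u. \tag{3.4}
$$

Identity (3.2) is the adjoint equation $A^*\bar\varphi+\bar a_y\bar\varphi=\bar L_y+\bar\mu$, $\bar\varphi|_\Gamma=0$, in the usual sense of transposition. By the Sobolev embedding and (A3), $\bar\varphi$ and $\bar d$ belong to $L^2(\Omega)$.

Conditions (3.3) and (3.4) enter only through their familiar consequences for signs. Put $K_\pm=\{x\in K:\bar y(x)=\pm\delta\}$ and

$$
T=\{v\in L^2(\Omega):\ v\ge0\text{ a.e. where }\bar u=\alpha,\ \ v\le0\text{ a.e. where }\bar u=\beta\},
$$

$$
\sigma(z)=\min\{s\ge0:\ z\le s\text{ on }K_+,\ \ z\ge-s\text{ on }K_-\},\qquad z\in C(K).
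$$

The function $\sigma$ is positively homogeneous and Lipschitz on $C(K)$.

**Proposition 1.** *If (3.3) and (3.4) hold, then*

$$
\bar d\,v\ge0\ \text{ a.e.}\quad\forall\,v\in T,\qquad\qquad \langle\bar\mu,z\rangle\le\|\bar\mu\|\,\sigma(z)\quad\forall\,z\in C(K). \tag{3.5}
$$

*Proof.* In (3.4) take $u=\alpha$ where $\bar d>0$ and $u=\beta$ elsewhere. The integrand is then nonpositive, so it vanishes a.e. Thus $\bar u=\alpha$ where $\bar d>0$ and $\bar u=\beta$ where $\bar d<0$, which gives the first claim.

Taking the supremum in (3.3) gives $\delta\|\bar\mu\|\le\langle\bar\mu,\bar y\rangle$. With the Jordan decomposition of $\bar\mu$, this reads $\langle\bar\mu_+,\delta-\bar y\rangle+\langle\bar\mu_-,\delta+\bar y\rangle\le0$. Both integrands are nonnegative, so $\bar\mu_\pm$ is concentrated on $K_\pm$. This gives the second claim. ∎

## 4. Second order conditions and exact penalization

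In this section we assume (3.2)–(3.4). The second variation at $\bar u$ of the Lagrangian $J(u)+\langle\bar\mu,y_u\rangle$ is the bounded quadratic form on $L^2(\Omega)$

$$
Q(v)=\int_\Omega\bar L_{uu}v^2\,dx+Q_0(v),\qquad 
Q_0(v)=\int_\Omega\big[2\bar L_{yu}z_vv+(\bar L_{yy}-\bar\varphi\,\bar a_{yy})z_v^2\big]\,dx .
$$

The cone of critical directions is

$$
C_{\bar u}=\{v\in T:\ \bar d\,v=0\text{ a.e.},\ \ \sigma(z_v)=0,\ \ \langle\bar\mu,z_v\rangle=0\}.
$$

The *second order conditions* require that, for some $\omega>0$ and $\tau>0$,

$$
\bar L_{uu}\ge\omega\quad\text{a.e. where }|\bar d|\le\tau, \tag{4.1}
$$

$$
Q(v)>0\qquad\forall\,v\in C_{\bar u}\setminus\{0\}. \tag{4.2}
$$

The cone and the conditions are those of Casas (2009, (4.6)–(4.10)). Below, $C$ and the constants in $O(\cdot)$ may depend on the data and on $\bar u,\bar\varphi,\bar\mu,\rho$. They never depend on the control $u$ or on the radius $r$.

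We first record the standard Taylor formula for the Lagrangian, with a proof for completeness.

**Proposition 2.** *Let $u\in\mathcal U_{\alpha,\beta}$, $h=u-\bar u$, $w=y_u-\bar y$ and $t=\|h\|_2$. Then $\|w-z_h\|_\infty\le Ct^2$ and*

$$
J(u)-J(\bar u)+\langle\bar\mu,w\rangle=\int_\Omega\bar d\,h\,dx+\tfrac12Q(h)+O(\|h\|_\infty t^2). \tag{4.3}
$$

*Proof.* We have $Aw+cw=h$ with $c=\int_0^1(\partial a_0/\partial y)(\cdot,\bar y+sw)\,ds\ge0$. So (2.2) gives $\|w\|_\infty\le Ct$, and in particular the states are uniformly bounded. By (A1),

$$
R:=a_0(\cdot,y_u)-a_0(\cdot,\bar y)-\bar a_yw=\tfrac12\bar a_{yy}w^2+O(|w|^3).
$$

Since $w=z_{h-R}$, (2.2) yields $\|w-z_h\|_\infty\le Ct^2$, and (3.2) yields

$$
\int_\Omega\bar L_yw\,dx+\langle\bar\mu,w\rangle=\int_\Omega\bar\varphi\,\big(h-\tfrac12\bar a_{yy}w^2\big)\,dx+O(t^3).
$$

By (A3),

$$
J(u)-J(\bar u)=\int_\Omega\Big[\bar L_yw+\bar L_uh+\tfrac12\bar L_{yy}w^2+\bar L_{yu}wh+\tfrac12\bar L_{uu}h^2+O(|w|^3+|h|^3)\Big]dx .
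$$

Add the two identities and replace $w$ by $z_h$ in the quadratic terms, at a cost of $O(t^3)$. As $t\le C\|h\|_\infty$, we obtain (4.3). ∎

Now fix $\rho>\|\bar\mu\|$ and put $g(z)=\rho\,\sigma(z)-\langle\bar\mu,z\rangle$. This function is positively homogeneous and Lipschitz on $C(K)$. By (3.5),

$$
g(z)\ge(\rho-\|\bar\mu\|)\,\sigma(z)\ge0. \tag{4.4}
$$

On $B=\{v\in T:\|v\|_2\le1\}$ we define

$$
P_1(v)=\int_\Omega\bar d\,v\,dx+g(z_v),\qquad
P_2(v)=Q(v)+\int_\Omega(\omega-\bar L_{uu})^+v^2\,dx+\omega\,(1-\|v\|_2^2).
$$

The next proposition is the key to the proof.

**Proposition 3.** *If (4.2) holds, there is $m>0$ such that $\max\{P_1(v),P_2(v)\}\ge m$ for all $v\in B$.*

*Proof.* The set $B$ is closed, bounded and convex in $L^2(\Omega)$, hence weakly compact. Since $v\mapsto z_v$ is compact into $C(\bar\Omega)$, both $P_1$ and $Q_0$ are weakly continuous on $B$. Collecting the terms in $v^2$, we have

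$$
P_2(v)=\omega+Q_0(v)+\int_\Omega(\bar L_{uu}-\omega)^+v^2\,dx,
$$

and the last integral is convex and continuous. So $\max\{P_1,P_2\}$ is weakly lower semicontinuous and attains its minimum $m$ at some $v\in B$.

If $P_1(v)>0$, we are done. Otherwise (3.5) and (4.4) force $\bar d\,v=0$ a.e. and $g(z_v)=\sigma(z_v)=0$, so that $v\in C_{\bar u}$. Then $P_2(v)\ge Q(v)>0$ if $v\ne0$, while $P_2(0)=\omega>0$. ∎

**Theorem 1.** *Assume (A1)–(A3). Let $\bar u$ be a feasible control of $(\mathrm P_\delta)$ satisfying (3.2)–(3.4), (4.1) and (4.2). For every $\rho>\|\bar\mu\|$ there exist $r>0$ and $m>0$ such that*

$$
J_\rho(u)\ge J(\bar u)+\frac m4\,\|u-\bar u\|_2^2 \tag{4.5}
$$

*for all $u\in\mathcal U_{\alpha,\beta}$ with $\|u-\bar u\|_\infty\le r$. In particular, $(\mathrm P_\delta^{r,\infty})$ is strongly stable with $C_\delta=\rho$.*

*Proof.* Take $m$ from Proposition 3, and let $0<r\le1$ satisfy $r\,\|(\omega-\bar L_{uu})^+\|_\infty\le2\tau$. Let $u\in\mathcal U_{\alpha,\beta}$ with $0<\|u-\bar u\|_\infty\le r$, and define $h,w,t$ as in Proposition 2. Then $v=h/t$ belongs to $B$ and $\|v\|_2=1$.

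On $K_\pm$ we have $\pm w=\pm y_u-\delta$, so $\sigma(w)\le(\|y_u\|_{C(K)}-\delta)^+$. Therefore (4.3) gives

$$
J_\rho(u)-J(\bar u)\ge\int_\Omega\bar d\,h\,dx+g(w)+\tfrac12Q(h)-Crt^2. \tag{4.6}
$$

*Case 1: $P_1(v)\ge m$.* We use $g(w)\ge g(z_h)-Ct^2$, $|Q(h)|\le Ct^2$ and $t\le|\Omega|^{1/2}r$ in (4.6) to get

$$
J_\rho(u)-J(\bar u)\ge tP_1(v)-Ct^2\ge\Big(\frac{m}{|\Omega|^{1/2}r}-C\Big)t^2 .
$$

*Case 2: $P_2(v)\ge m$.* Almost everywhere,

$$
(\omega-\bar L_{uu})^+h^2\le2|\bar d|\,|h|=2\bar d\,h .
$$

Indeed, the left side vanishes where $|\bar d|\le\tau$, by (4.1), and elsewhere it is at most $2\tau|h|$, by the choice of $r$. Since $g(w)\ge0$ and $\|v\|_2=1$, (4.6) gives

$$
J_\rho(u)-J(\bar u)\ge\frac{t^2}2P_2(v)-Crt^2\ge\Big(\frac m2-Cr\Big)t^2 .
$$

For $r$ small enough, both lower bounds are at least $mt^2/4$. This proves (4.5), and strong stability follows from Remark 1. ∎

**Remark 2.** The last assertion of Theorem 1 is Theorem 4 of Casas (2009), with an explicit constant. Restricted to feasible controls, (4.5) is the sufficiency theorem quoted there as Theorem 3.

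**Remark 3.** The inequality $\rho>\|\bar\mu\|$ cannot be weakened to $\rho\ge\|\bar\mu\|$. Take $a_0=0$, $L=(u^2-\gamma y^2)/2$, $\beta=-\alpha=1$, $K=\bar\Omega$ and $\delta=0$. The hypotheses hold with $\bar u=\bar\varphi=0$ and $\bar\mu=0$, because $\bar L_{uu}=1$ and $C_{\bar u}=\{0\}$. For large $\gamma$, however, every constant control $s\ne0$ has $J(s)=\frac{s^2}{2}(|\Omega|-\gamma\|z_1\|_2^2)<0$. So (4.5) fails for $\rho=0$.

## 5. Stability in $L^2$ neighborhoods

We now strengthen (4.1) and assume that, for some $\omega>0$,

$$
L_{uu}(x,y,u)\ge\omega\qquad\text{for a.e. }x\in\Omega\text{ and all }y,u\in\mathbb R. \tag{5.1}
$$

This covers $L=L_0(x,y)+\frac\Lambda2u^2$ with $\Lambda>0$. That conditions of this kind lead to $L^2$ neighborhoods is known from Casas and Tröltzsch (2012). We split the increment into small and large values, as in the decomposition principle used by Bonnans, Dupuis and Pfeiffer (2014). The term $\omega(1-\|v\|_2^2)$ in $P_2$ then accounts for the large values.

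**Theorem 2.** *Under the hypotheses of Theorem 1 and (5.1), for every $\rho>\|\bar\mu\|$ there exist $r>0$ and $m>0$ such that (4.5) holds for all $u\in\mathcal U_{\alpha,\beta}$ with $\|u-\bar u\|_2\le r$. In particular, $(\mathrm P_\delta^{r,2})$ is strongly stable with $C_\delta=\rho$.*

*Proof.* We keep the notation $m,h,w,t,v$, with $\omega$ taken from (5.1). The symbol $o(1)$ denotes quantities tending to zero with $t$, uniformly in $u$. Expanding in one variable at a time, we have

$$
L(\cdot,y_u,u)-L(\cdot,\bar y,u)=\bar L_yw+\bar L_{yu}wh+\tfrac12\bar L_{yy}w^2+O(|w|^3+|w|h^2),
$$

$$
L(\cdot,\bar y,u)-L(\cdot,\bar y,\bar u)=\bar L_uh+\tfrac12b\,h^2,\qquad b=2\int_0^1(1-s)L_{uu}(\cdot,\bar y,\bar u+sh)\,ds .
$$

Here $b\ge\omega$ and $|b-\bar L_{uu}|\le C|h|$. With these expansions in the proof of Proposition 2, inequality (4.6) becomes

$$
J_\rho(u)-J(\bar u)\ge\int_\Omega\bar d\,h\,dx+g(w)+\frac{t^2}2\Big[\int_\Omega b\,v^2dx+Q_0(v)\Big]-Ct^3. \tag{5.2}
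$$

The set $E=\{|h|>\sqrt t\}$ has measure at most $t$. Let $\hat v=v\chi_{\Omega\setminus E}\in B$, and fix $q\in(n/2,2)$. Hölder's inequality gives $\|v-\hat v\|_q=o(1)$, and then (2.2) gives $\|z_v-z_{\hat v}\|_\infty=o(1)$. Hence $Q_0(v)=Q_0(\hat v)+o(1)$. Since $\bar d\,v\ge0$, we also have $P_1(v)\ge P_1(\hat v)-o(1)$.

Outside $E$ we have $b\ge\bar L_{uu}-C\sqrt t$, while $\int_Eb\,v^2dx\ge\omega(1-\|\hat v\|_2^2)$. So the bracket in (5.2) is at least $P_2(\hat v)-o(1)$.

Apply Proposition 3 to $\hat v$. As in the two cases of Theorem 1, the right side of (5.2) is at least $(m-o(1))t-Ct^2$ or at least $(m/2-o(1))t^2$. Both exceed $mt^2/4$ for small $t$. Strong stability follows from Remark 1. ∎

Under (5.1), stability extends to every ball in which $\bar u$ is the only solution. The compactness argument is that of Casas (2009, Remark 3).

**Corollary 1.** *Under the hypotheses of Theorem 2, let $\bar u$ be the unique solution of $(\mathrm P_\delta^{r_0,q})$, where $r_0>0$ and $1\le q\le\infty$. Then this problem is strongly stable, and $C_\delta$ can be any number $\rho>\|\bar\mu\|$.*

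*Proof.* Let $u_k$ be feasible for $(\mathrm P^{r_0,q}_{\delta+1/k})$, with $J(u_k)\le J(\bar u)$. Consider a subsequence converging weakly in $L^2(\Omega)$ to some $\tilde u\in\mathcal U_{\alpha,\beta}$.

The solutions $\zeta_k\in H_0^1(\Omega)$ of $A\zeta_k=u_k-\tilde u$ tend to zero uniformly, by compactness. Moreover, $(A+c_k)(y_{u_k}-y_{\tilde u}-\zeta_k)=-c_k\zeta_k$ for some uniformly bounded $c_k\ge0$. By (2.2), $y_{u_k}\to y_{\tilde u}$ uniformly, so $\tilde u$ is feasible for $(\mathrm P_\delta^{r_0,q})$. By (A3), (5.1) and weak convergence, as $k\to\infty$,

$$
J(\bar u)\ge J(u_k)=\int_\Omega L(x,y_{\tilde u},u_k)\,dx+o(1)\ge J(\tilde u)+\frac\omega2\|u_k-\tilde u\|_2^2+o(1).
$$

Thus $\tilde u=\bar u$ and the convergence is strong. It follows that every such sequence $u_k$ tends to $\bar u$ in $L^2(\Omega)$.

Consequently, for $\delta'\ge\delta$ close to $\delta$, every feasible control $u$ of $(\mathrm P_{\delta'}^{r_0,q})$ either has $J(u)>J(\bar u)$ or lies in the neighborhood given by Theorem 2. In both cases $J(u)\ge J(\bar u)-\rho(\delta'-\delta)$, which proves (3.1). ∎

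Taking for $r_0$ a radius of quadratic growth, we recover Remark 3 of Casas (2009) with $q=\infty$, and Theorem 5 of that paper with $q=2$.
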